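# Local Learning of Whitened Representations in the Under-Parameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening networks use local Hebbian and anti-Hebbian rules to turn a $d$-dimensional input into $k<d$ uncorrelated, unit-variance outputs that span its principal subspace. Whether they converge globally when all synapses learn at comparable rates has been an open question. Let $\gamma$ be the ratio of the inhibitory to the feedforward learning rate, and let $k\ge2$. For the network with interneurons, we prove that exponential convergence from almost every initialization holds for all input covariances with an eigengap if and only if $\gamma\ge1$. For the network with direct lateral inhibition, we show that the known local stability criterion is insufficient: the optimum can coexist with an attracting cycle whose output has rank one. We then prove convergence from almost every point of an explicit region when $\gamma>2\lambda_1$, where $\lambda_1$ is the largest input variance. This condition is optimal up to the factor two. We also establish polynomial sample complexity for both online algorithms. The proofs identify the min-max dynamics with a gradient flow on an under-parameterized low-rank approximation loss plus a data-free balancing penalty.

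## 1 Introduction

Reducing the dimension of a signal and whitening it is a basic form of representation learning. It is the first stage of source separation and a standard model of early sensory processing. Since Plumbley (1993), networks have been proposed that perform both operations with *local* rules, in which a synapse sees only the two neurons it connects. Feedforward synapses extract variance, while inhibitory synapses decorrelate the outputs, either directly or through interneurons.

Existing analyses of these networks linearize around an equilibrium, freeze the feedforward weights, or let inhibition adapt infinitely fast. A global analysis faces three obstacles.

- **Competing updates.** Learning is gradient descent-ascent. With interneurons, the objective is neither convex in the feedforward weights nor concave in the inhibitory weights.
- **Oscillation.** Inhibition acts as a Lagrange multiplier. It integrates the whitening error and can overshoot.
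- **Singularity.** The output involves the inverse of the inhibitory matrix, which may approach a singular matrix.

Our starting point is the work of Liu, Shen and Yang (2024) on federated representation learning. They analyze two coupled blocks of weights, too narrow to fit their target, as a low-rank approximation problem with a data-free penalty that balances the blocks. They add this penalty by design. We show that whitening networks already minimize a loss of this form, although no penalty appears in their rules. Our contributions are the following.

- **Loss function.** We find a measure of imbalance between the two blocks whose evolution does not involve the data. With this measure as a coordinate, both networks become gradient flows.
- **Theoretical guarantees.** We determine the exact learning-rate threshold for global convergence with interneurons. For direct inhibition, we give a condition that is optimal up to a factor of two. The online algorithms reach squared subspace error $O(1/t)$ after polynomially many samples.
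- **Limits of local analysis.** We construct an attracting cycle on which the output is white on average over time but has rank one at every instant.
- **Technical contributions.** We prove that only a null set of initializations drives the interneuron network to a singular state. The usual stable manifold argument does not apply there, because the vector field is singular.

## 2 Related Work

**Whitening networks.** Pehlevan, Sengupta and Chklovskii (2018) derive the direct network from a similarity matching objective. They characterize its equilibria and their linear stability, and their guarantee is conditional on convergence. The interneuron network is the whitening layer of Pehlevan, Mohan and Chklovskii (2017), taken here with centered inputs and symmetric interneuron weights. Versions with a leak appear in Plumbley (1993), Pehlevan and Chklovskii (2015), and Lipshutz et al. (2021). The last of these notes that even local convergence is difficult to prove for such algorithms. Lipshutz, Pehlevan and Chklovskii (2023) obtain convergence rates for both kinds of inhibition when the feedforward weights are fixed.

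**Global analysis of Hebbian learning.** Chou and Wang (2020) prove finite-sample guarantees for a single neuron. For the multi-neuron network that projects *without* whitening, Centorrino, Bullo and Russo (2025) treat infinitely separated timescales. The closest result to ours is that of Lipshutz and Lipshutz (2026), who treat that network at equal learning rates. They use the exponential decay of $WW^\top-M^2$, which is a precursor of Lemma 4.1. These results do not cover a whitening constraint.

**Low-rank matrix factorization.** Balancing penalties are used by Tu et al. (2016), and conservation of balance is studied by Du, Hu and Lee (2018). Chen et al. (2023) analyze under-parameterized factorization by showing that the iterates enter a region, remain there, and lose their residual block. Liu et al. (2024) extend this scheme to sampling errors that persist at the optimum, and our online analysis follows their scheme. Up to a change of variables, our log-determinant loss is the criterion of Miao and Hua (1998). Our saddle escape argument adapts that of Daneshmand et al. (2018).

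## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the semidefinite order. The centered input $x\in\mathbb R^d$ has covariance $A\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We assume $k<d$ and $\Delta:=\lambda_k-\lambda_{k+1}>0$. The projector onto the top $k$ eigenvectors is $\Pi_*$.

**Networks.** The feedforward weights are $W\in\mathbb R^{k\times d}$, and the inhibition is a $k\times k$ matrix $M\succ0$. Neural activity settles at $y_t=M_t^{-1}W_tx_t$, after which
$$W_{t+1}=W_t+\eta_t(y_tx_t^\top-W_t).$$
The *direct network* stores $M$ in lateral synapses. The *interneuron network* has $M=PP^\top$, where $P\in\mathbb R^{k\times l}$ and $l\ge k$, and its interneurons have activity $n_t=P_t^\top y_t$. The respective updates are
$$M_{t+1}=M_t+\gamma\eta_t(y_ty_t^\top-I),\qquad P_{t+1}=P_t+\gamma\eta_t(y_tn_t^\top-P_t).$$
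In the notation of Pehlevan et al. (2018), $\gamma=1/(2\tau)$.

**Mean dynamics.** Put $F=M^{-1}W$ and $G=WW^\top$, and let $C=FAF^\top$ be the output covariance. The continuous-time dynamics of the two networks are
$$\dot W=FA-W,\qquad \dot M=\gamma(C-I),\tag{D}$$
$$\dot W=FA-W,\qquad \dot P=\gamma(C-I)P.\tag{I}$$
In (I) we have $\dot M=\gamma(CM+MC-2M)$, so both are systems in $(W,M)$.

**Definition 3.1.** A state is *optimal* if $W^\top W=A\Pi_*$ and $M=WW^\top$. A solution *succeeds* if it exists for all $t\ge0$ and converges exponentially fast to an optimal state. It *degenerates* if $\inf_t\lambda_{\min}(M(t))=0$ on its maximal forward interval of existence.

At an optimal state, $C=I$ and the rows of $F$ span the principal subspace.

## 4 A Balanced Low-Rank View

### 4.1 Challenges

Both systems perform descent-ascent on $\|W\|^2-\operatorname{tr}M-\operatorname{tr}(M^{-1}WAW^\top)$. Pehlevan et al. (2018, Theorem 2) show that the optimal states of (D) are linearly stable, up to rotations, exactly when
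$$\gamma>\max_{i,j\le k}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}.\tag{1}$$
However, boundedness of $M$ in (D) forces $C=I$ only on average over time.

**Example 1.** Let $k=2$, $A=\operatorname{diag}(2,1,\tfrac12)$ and $\gamma=\tfrac45$, so that (1) holds. System (D) has a solution with $C(t)=2u(t)u(t)^\top$, where $u(t)=(\cos\frac t2,\sin\frac t2)$. The time average of $C$ is $I$, yet both neurons transmit only the first principal component. By Theorem 5.3, this solution attracts an open set of initializations.

### 4.2 A New Loss Function

We treat the two networks together by means of the following scalar functions.

| Network | $b(m)$ | $\varphi(m)=\gamma m-b(m)$ | $\ell(m)$ | $m_*$ |
|---|---|---|---|---|
| (I) | $m$ | $(\gamma-1)m$ | $\gamma^{-1}\log m$ | $\infty$ |
| (D) | $m^2$ | $m(\gamma-m)$ | $2m/\gamma$ | $\gamma/2$ |

Define the *imbalance* $E=\gamma WW^\top-b(M)$. Since $M=b^{-1}(\gamma G-E)$, we may use $(W,E)$ as coordinates.

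**Lemma 4.1 (Balance law).** *In both networks,*
$$\dot E=2\gamma(M-G)=2(\varphi(M)-E).\tag{2}$$

Thus $E$ is a running average of $\varphi(M)$, whatever the data. Assume for now that $\gamma>1$ in (I). Then $\varphi$ is increasing on $(0,m_*)$. Let $\mathcal R$ be the open region where the spectrum of $M$ lies in $(0,m_*)$ and that of $E$ lies in $(0,\varphi(m_*))$. On $\mathcal R$, put $X=\varphi^{-1}(E)$ and define
$$\mathcal L(W)=\operatorname{tr}(WA^{-1}W^\top)-\log\det G,$$
$$\Phi(W,E)=\mathcal L(W)+\underbrace{\log\det G-\log\det X-\operatorname{tr}\ell(M)+\operatorname{tr}\ell(X)}_{\text{balancing penalty}}.$$
The loss $\mathcal L$ is minimized when $W^\top W$ is the best rank-$k$ approximation of $A$. The penalty does not involve $A$.

**Proposition 4.2 (Gradient structure).** *On $\mathcal R$, the penalty is nonnegative, vanishes exactly when $M=G$, and has positive definite Hessian in $E$. Moreover,*
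$$(\dot W,\dot E)=-\mathcal S(W,E)\,\nabla\Phi(W,E)$$
*for a smooth field $\mathcal S$ of self-adjoint positive definite operators.*

## 5 Theoretical Guarantees

### 5.1 Main Results

**Theorem 5.1 (Interneuron network).** *If $\gamma\ge1$, the solution of (I) succeeds for Lebesgue-almost every $(W_0,P_0)$. Conversely, for every $\gamma<1$ and $2\le k<d$, there is a covariance $A$ for which almost no solution succeeds.*

**Theorem 5.2 (Direct network).** *Let $\gamma>2\lambda_1$. For almost every $(W_0,M_0)$, the solution of (D) either succeeds or degenerates. It never degenerates if*
$$\gamma^{-1}M_0^2\prec W_0W_0^\top\preceq\gamma I.\tag{3}$$
*Conversely, for every $\gamma<\lambda$ and $2\le k<d$, there is a covariance with $\lambda_1=\lambda$ for which almost no solution succeeds.*

**Theorem 5.3 (Rotating collapse).** *Let $k=2$ and $0<\gamma<\lambda_1-\lambda_2$. Then (D) has an exponentially attracting periodic orbit on which $M\succ0$ and $C$ has eigenvalues $2$ and $0$.*

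**Remark 5.4.** With interneurons, one ratio of learning rates works for all inputs. With direct inhibition, the ratio must in general grow linearly with the input variance.

**Remark 5.5.** Any $M_0\succ0$ and full-rank $W_0$ satisfy (3) once $\gamma$ is large enough. We do not prove that the degenerating initializations of (D) outside (3) form a null set.

**Remark 5.6.** If $k=2$ and $\lambda_1>\lambda_2$, the optimum and the collapsed cycle are both attracting throughout the nonempty range
$$\frac{(\lambda_1-\lambda_2)^2}{\lambda_1+\lambda_2}<\gamma<\lambda_1-\lambda_2.$$
Criterion (1) therefore fails to ensure convergence for every such covariance.

### 5.2 Proof Sketch

**Challenges of the analysis.** The loss $\Phi$ exists only on $\mathcal R$, and solutions may start far outside it. Some of them degenerate, and near the singular boundary the rates of expansion and contraction are both unbounded.

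**Main steps of the proof.** First, the balance law brings every non-degenerating solution into a compact subset of $\mathcal R$. Second, the gradient structure reduces its limiting behavior to the landscape of $\mathcal L$, whose non-optimal critical points are strict saddles. Third, we exclude degeneration. For (I) with $\gamma>1$, the collapsing part of a degenerating solution decays faster than any exponential. This lets us compare two such solutions and show that their difference avoids an open cone, so they form a null set. At $\gamma=1$ we use a volume argument instead. Appendix A contains the proofs.

## 6 Online Learning

We return to the updates of Section 3, with i.i.d. inputs. Assume that $\|x\|\le1$ and that, for some $\rho>0$,
$$\mathbb E[(u^\top x)^2(v^\top x)^2]\ge\rho\quad\text{for all orthogonal unit vectors }u,v.\tag{4}$$
Every bounded input with a density satisfies (4) for some $\rho$. Let $\gamma>\gamma_0$, where $\gamma_0=1$ with interneurons and $\gamma_0=2$ with direct inhibition. Put
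$$\Lambda=d+\gamma+\frac1{\gamma-\gamma_0}+\frac1\rho+\frac1\Delta,\qquad \mathcal V=\mathbb E\big[\|\Pi_*x\|^2\|(I-\Pi_*)x\|^2\big].$$
Given $\eta>0$, let $T_0=\lceil\eta^{-7/4}\rceil$ and $a=4\lambda_k/\Delta$. Use $\eta_t=\eta$ for $t<T_0$ and $\eta_t=a/(t-T_0+a/\eta)$ afterwards. Let $\Pi_t$ project onto the row space of $W_t$.

**Theorem 6.1 (Sample complexity).** *There is a universal constant $c$ such that the following holds for both networks. Let $\delta\in(0,1)$ and $\eta\le(\delta/\Lambda)^c$, and start from any state with $W_0W_0^\top=M_0=I$. On an event $\mathcal E$ of probability at least $1-\delta$, the matrix $M_t$ stays positive definite and $(W_t,M_t)$ approaches the set of optimal states. In particular, $C_t\to I$ on $\mathcal E$. For all $t\ge\eta^{-3}$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Pi_t-\Pi_*\|^2\big]\le\frac{640\,\mathcal V}{\Delta^2t}.$$

**Remark 6.2.** When $A$ has two distinct eigenvalues, this is the asymptotic error of batch PCA up to a constant. Some condition like (4) is needed for a worst-case initialization. If the inputs lie on the eigen-axes of $A$, an eigenvector annihilated by $W_0$ is never learned.

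## 7 Conclusion

Whitening networks minimize a balanced low-rank approximation loss when inhibition adapts quickly enough, and they can collapse when it does not. This settles global convergence for the leak-free interneuron network. For direct inhibition, the best constant between $\lambda_1$ and $2\lambda_1$ remains open, as does degeneration outside (3). Our results do not cover interneuron networks with a leak, and we have not optimized the polynomial in Theorem 6.1.

## References

- Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Centorrino, Bullo and Russo (2025). Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134.
- Chen, Chen, Elmasri and Sun (2023). Fast global convergence of gradient descent for low-rank matrix approximation. Preprint.
- Chou and Wang (2020). ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. *COLT*.
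- Daneshmand, Kohler, Lucchi and Hofmann (2018). Escaping saddles with stochastic gradients. *ICML*.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
- Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Lipshutz, Bahroun, Golkar, Sengupta and Chklovskii (2021). A biologically plausible neural network for multi-channel canonical correlation analysis. *Neural Comput.*
- Lipshutz and Lipshutz (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.
- Lipshutz, Pehlevan and Chklovskii (2023). Interneurons accelerate learning dynamics in recurrent neural networks for statistical adaptation. *ICLR*.
- Liu, Shen and Yang (2024). Federated representation learning in the under-parameterized regime. *ICML*.
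- Miao and Hua (1998). Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Trans. Signal Process.*
- Pehlevan and Chklovskii (2015). A normative theory of adaptive dimensionality reduction in neural networks. *NeurIPS*.
- Pehlevan, Mohan and Chklovskii (2017). Blind nonnegative source separation using biological neural networks. *Neural Comput.*
- Pehlevan, Sengupta and Chklovskii (2018). Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? *Neural Comput.*
- Plumbley (1993). A Hebbian/anti-Hebbian network which optimizes information capacity by orthonormalizing the principal subspace. *IEE Conf. on Artificial Neural Networks*.
- Prüss, Simonett and Zacher (2009). On convergence of solutions to equilibria for quasilinear parabolic problems. *J. Differential Equations*.
- Shub (1987). *Global Stability of Dynamical Systems*. Springer.
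- Tu, Boczar, Simchowitz, Soltanolkotabi and Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

## A Analysis of the Mean Dynamics

### A.1 Preliminaries

We use three standard facts about a smooth vector field on an open set.

- **(F1)** Suppose a solution $z(t)$ stays in a compact set, $\Psi$ is real analytic near that set, and $\frac d{dt}\Psi\le-c(\|\nabla\Psi\|^2+\|\dot z\|^2)$ with $c>0$. Then $z(t)$ converges (Łojasiewicz's theorem; Absil et al., 2005).
- **(F2)** Only a null set of initial points converge to equilibria whose Jacobian has an eigenvalue with positive real part (center-stable manifold theorem; Shub, 1987; Lee et al., 2019).
- **(F3)** Suppose $z_*$ lies on a $p$-dimensional manifold of equilibria, and all but $p$ eigenvalues of its Jacobian have negative real part. Then every solution starting near $z_*$ converges exponentially to a point of the manifold (Prüss et al., 2009).

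**Proof of Lemma 4.1.** Since $W=MF$, we have $\dot G=CM+MC-2G$. In both networks, $\frac d{dt}b(M)=\gamma(CM+MC-2M)$. Subtracting the second identity from $\gamma$ times the first gives (2). ∎

**Proof of Proposition 4.2.** The scalar identities
$$\ell'(m)=\frac{b'(m)}{\gamma m},\qquad \frac1m-\ell'(m)=\frac{\varphi'(m)}{\gamma m}$$
give
$$d\operatorname{tr}\ell(M)=\gamma^{-1}\operatorname{tr}\big(M^{-1}(\gamma\,dG-dE)\big),\qquad d\big(\log\det X-\operatorname{tr}\ell(X)\big)=\gamma^{-1}\operatorname{tr}(X^{-1}dE).$$
Hence
$$\nabla_W\Phi=2(WA^{-1}-M^{-1}W),\qquad \nabla_E\Phi=\gamma^{-1}(M^{-1}-X^{-1}).$$
In particular, $\dot W=-\frac12(\nabla_W\Phi)A$.

Let $(m_i,u_i)$ and $(m'_j,v_j)$ be orthonormal eigenpairs of $M$ and $X$. For every scalar function $g$,
$$u_i^\top(g(M)-g(X))v_j=(g(m_i)-g(m'_j))\,u_i^\top v_j.$$
Since $\dot E=2(\varphi(M)-\varphi(X))$, we obtain $u_i^\top\dot Ev_j=-s_{ij}\,u_i^\top(\nabla_E\Phi)v_j$, where
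$$s_{ij}=2\gamma m_im'_j(\gamma-1)\ \text{ in (I)},\qquad s_{ij}=2\gamma m_im'_j(\gamma-m_i-m'_j)\ \text{ in (D)}.$$
These numbers are positive on $\mathcal R$. They are the eigenvalues of the self-adjoint operator $Z\mapsto2\gamma(\gamma-1)MZX$ in (I), and of $Z\mapsto2\gamma M(\gamma Z-MZ-ZX)X$ in (D). Compressing this operator to symmetric matrices gives the second block of $\mathcal S$.

For fixed $W$, the admissible $E$ form a convex set. The functions $\ell\circ b^{-1}$ and $(\log-\ell)\circ\varphi^{-1}$ have negative second derivatives, so $\nabla_E^2\Phi\succ0$. On $\mathcal R$, the spectrum of $G=(E+b(M))/\gamma$ lies in $(0,m_*)$, so the point $E=\varphi(G)$ is admissible. There $M=X=G$, and both $\nabla_E\Phi$ and the penalty vanish. This point is therefore the unique minimizer in $E$. ∎

The interneuron network also decreases a polynomial balanced loss, which is defined everywhere. The evolution of $(W,M)$ does not depend on the factorization of $M$, so we may take $P$ square. Put
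$$\beta=\gamma-1,\qquad\Theta=P^{-1}WA^{1/2},\qquad H=P^\top P,\qquad L=A-\gamma\Theta^\top\Theta.$$
The matrices $H$ and $M$ have the same spectrum. The maps from $(W,P)$ to $(W,M)$ and to $(\Theta,H)$ are surjective submersions, and the first remains so for rectangular full-rank $P$. We may therefore prove that a set of solutions is null in any of these coordinates.

**Lemma A.1.** *Let $\gamma\ge1$. Solutions of (I) exist for all $t\ge0$ and are bounded, uniformly over compact sets of initializations. They satisfy*
$$\dot\Theta=H^{-1}\Theta L+\beta\Theta,\qquad\dot H=2\gamma(\Theta\Theta^\top-H),\qquad H(t)\succeq e^{-2\gamma t}H(0).\tag{5}$$
*The loss $V=\|A-\Theta^\top\Theta\|^2+\beta\|H-\Theta\Theta^\top\|^2$ satisfies*
$$\dot V=-4\|H^{-1/2}(\Theta L+\beta H\Theta)\|^2-4\gamma\beta\|H-\Theta\Theta^\top\|^2.\tag{6}$$
*Each ordered eigenvalue $\mu$ of $L$ satisfies $\frac d{dt}|\mu|\le2\gamma\beta\|\Theta\|^2$ almost everywhere.*

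*Proof.* We have $P^\top CP=\Theta\Theta^\top$ and $P^{-1}\dot P=\gamma(H^{-1}\Theta\Theta^\top-I)$, which give (5). Equation (6) follows from
$$\nabla_\Theta V=-4(\Theta L+\beta H\Theta),\qquad\nabla_HV=2\beta(H-\Theta\Theta^\top).$$
Thus $\Theta$ is bounded, and so are its running average $H$ and $W=P\Theta A^{-1/2}$. The lower bound on $H$ gives global existence. Finally, for almost every $t$ there is a unit eigenvector $u$ for $\mu$ with
$$\dot\mu=u^\top\dot Lu=-2\gamma\mu\|H^{-1/2}\Theta u\|^2-2\gamma\beta\|\Theta u\|^2.\qquad∎$$

### A.2 Proof of Theorems 5.1 and 5.2

In Steps 1–3 we assume $\gamma\ge1$ for (I) and $\gamma>2\lambda_1$ for (D).

#### A.2.1 Step 1: Reaching the Gradient Region

**Lemma A.2.** *Except for (I) with $\gamma=1$, every non-degenerating solution exists for all time and eventually stays in a compact subset of $\mathcal R$.*

*Proof.* By (2), it suffices to show that the spectrum of $M$ eventually stays in a compact subinterval of $(0,m_*)$. For (I), this follows from Lemma A.1.

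For (D), let $v$ be a unit eigenvector of $M$ with eigenvalue $m$. Then $v^\top Cv=v^\top WAW^\top v/m^2$ and $\gamma\|W^\top v\|^2=m^2+v^\top Ev$. Therefore
$$\lambda_d\Big(1+\frac{\lambda_{\min}(E)}{m^2}\Big)-\gamma\ \le\ v^\top\dot Mv\ \le\ \lambda_1\Big(1+\frac{\lambda_{\max}(E)}{m^2}\Big)-\gamma.\tag{7}$$
Since $\varphi\le\gamma^2/4$, equation (2) gives
$$E(t)\preceq e^{-2t}E(0)+(1-e^{-2t})\tfrac{\gamma^2}4I.\tag{8}$$
The upper bound in (7) is thus negative for large $m$. Hence $M$ and $W$ are bounded, and a non-degenerating solution is global.

Because $\gamma>2\lambda_1$, there are $\bar e>\gamma^2/4$ and $\bar m<\gamma/2$ with $\lambda_1(1+\bar e/\bar m^2)<\gamma$. Eventually $E\preceq\bar eI$. From then on, $\lambda_{\max}(M)$ decreases at a rate bounded away from zero whenever it is at least $\bar m$. So eventually $M\preceq\bar mI$. ∎

#### A.2.2 Step 2: Convergence Within the Region

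**Lemma A.3.** *Outside a null set of initializations, every non-degenerating solution succeeds.*

*Proof.* By (2), a state is an equilibrium exactly when $M=G$ and $WA=GW$. After orthogonal changes of the input and output bases, an equilibrium therefore has
$$A=\operatorname{diag}(a_1,\dots,a_d),\qquad W=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_k})[I,\,0],$$
where the $a_i$ are the $\lambda_i$ in some order. Replace $[I,0]$ by $[I+U,Z]$. The second-order term of $\mathcal L$ is
$$\frac12\sum_{i,j\le k}\frac{(a_iU_{ij}+a_jU_{ji})^2}{a_ia_j}+\sum_{i\le k<j}\Big(\frac{a_i}{a_j}-1\Big)Z_{ij}^2.\tag{9}$$
At a non-optimal equilibrium, this form has a negative direction. At an optimal one, it is positive semidefinite with kernel of dimension $k(k-1)/2$. This is the dimension of the manifold of optimal states.

First exclude (I) with $\gamma=1$. By Lemma A.2, Proposition 4.2 and (F1), the solution converges to an equilibrium in $\mathcal R$. There the Jacobian is $-\mathcal S\nabla^2\Phi$, which is similar to $-\mathcal S^{1/2}(\nabla^2\Phi)\mathcal S^{1/2}$. In the coordinates $(W,E-\varphi(G))$, the Hessian of $\Phi$ is the direct sum of $\nabla^2\mathcal L$ and a positive definite block. Sylvester's law of inertia and (9) show that (F2) applies to the non-optimal equilibria and (F3) to the optimal ones.

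For (I) with $\gamma=1$, we have
$$\dot E=-2E,\qquad\dot W=-\tfrac12(\nabla\mathcal L)A+M^{-1}EG^{-1}WA.$$
Along a non-degenerating solution, $M$ and $G=M+E$ are eventually bounded away from singularity. Hence (F1) applies to $\Psi=\mathcal L+K\|E\|^2$ for a large constant $K$. At an equilibrium, the Jacobian is block triangular. One diagonal block is $-2I$, and the other is $-\nabla^2\mathcal L$ composed with a positive definite operator. We conclude as before. ∎

#### A.2.3 Step 3: Excluding Degeneration

**Lemma A.4.** *Under (3), the solution of (D) does not degenerate.*

*Proof.* Initially $0\prec E\preceq\gamma^2I$ and $M\prec\gamma I$. By (8), $E\preceq\gamma^2I$ at all times. The upper bound in (7) is then negative for $m$ near $\gamma$, so $M\preceq\bar mI$ at all times for some $\bar m<\gamma$.

Choose $0<\epsilon<\min\{\lambda_d,\gamma-\bar m\}$ with $M_0\succ\epsilon I$ and $E(0)\succeq\varphi(\epsilon)I$. As long as $M\succeq\epsilon I$, we have $\varphi(M)\succeq\varphi(\epsilon)I$, and hence $E\succeq\varphi(\epsilon)I$. If an eigenvalue of $M$ reached $\epsilon$ for the first time, (7) would give $v^\top\dot Mv\ge\gamma(\lambda_d/\epsilon-1)>0$, a contradiction. ∎

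**Lemma A.5.** *For $\gamma=1$, almost no solution of (I) degenerates.*

*Proof.* By Lemma A.1, the absolute value of each eigenvalue of $L$ is nonincreasing, so the eigenvalues converge. By (6), some limit point has $\Theta L=0$, and hence $AL=L^2$. At that point, every nonzero eigenvalue of $L$ is an eigenvalue of $A$, and $L\ne0$ because $k<d$. Thus $\lim_t\operatorname{tr}L\ge\lambda_d$.

In the coordinates $(W,E)$, the derivative of $M^{-1}WA$ in a direction $Z$ of $W$ is
$$M^{-1}ZA-M^{-1}(ZW^\top+WZ^\top)M^{-1}WA.$$
Taking its trace as an operator in $Z$, we find that the divergence of the vector field is
$$\operatorname{tr}(M^{-1})\operatorname{tr}L-\operatorname{tr}C-kd-k(k+1).$$
Since $\frac d{dt}\log\det M=2(\operatorname{tr}C-k)$ and $M$ is bounded, $\int_0^t\operatorname{tr}C\le kt+O(1)$. By Liouville's formula, the Jacobian determinant of the flow tends to infinity along every solution with $\operatorname{tr}M^{-1}\to\infty$.

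The flow is injective and maps a compact set of initializations into a fixed bounded set. The integral of the Jacobian determinant over the compact set is therefore bounded in $t$. Fatou's lemma gives $\liminf_t\operatorname{tr}M^{-1}<\infty$ for almost every solution.

For such a solution, take times tending to infinity at which $M^{-1}$ is bounded. Since $E\to0$, at these times
$$\Theta A^{-1}\Theta^\top=I+P^{-1}EP^{-\top}\to I.$$
Hence $k$ of the limiting eigenvalues of $L$ are zero. On the span of the corresponding eigenvectors, $\Theta^\top\Theta=A-L\succeq(\lambda_d-o(1))I$. So $\Theta\Theta^\top\succeq(\lambda_d-o(1))I$ as $t\to\infty$, and (5) bounds $H$ from below. ∎

**Lemma A.6.** *For $\gamma>1$, almost no solution of (I) degenerates.*

*Proof.* We first describe one degenerating solution and then compare two.

*(a) Limits of the spectra.* By (6), $\int_0^\infty\|\nabla V\|^2<\infty$. At a critical point of $V$, we have $H=\Theta\Theta^\top$ and $\Theta A=H\Theta$. There each eigenvalue of $H$ is $0$ or some $\lambda_i$, and each eigenvalue of $L$ is some $\lambda_i$ or $-\beta\lambda_i$.

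We use the following observation. Let $g(\Theta,H)$ be locally Lipschitz with finitely many values on the critical set, and let $\dot g$ be bounded above. Then $g$ converges to one of these values. Indeed, by compactness, $g$ spends finite total time in any closed interval that avoids them. Each upward crossing of such an interval takes a time bounded below, so there are only finitely many crossings.

Apply this to the eigenvalues of $H$ and, by Lemma A.1, to the absolute values of the eigenvalues of $L$. Each eigenvalue of $H$ tends to zero or to a limit at least $\lambda_d$, and at least one tends to zero. The eigenvalues of $L$ converge, and eventually
$$|L|\succeq\mu_0I,\qquad\mu_0:=\tfrac12\min\{1,\beta\}\lambda_d.$$

Fix a smooth function $\chi$ equal to one below $\lambda_d/4$ and to zero above $\lambda_d/2$. Put
$$Q=\chi(H),\qquad D=Q\Theta,\qquad S=(I-Q)\Theta.$$
For large $t$, the matrix $Q$ projects onto the eigenvectors of $H$ whose eigenvalues tend to zero. By (5),
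$$\dot D=H^{-1}DL+N,\qquad N:=\beta D+\dot Q\Theta.\tag{10}$$
Because $(1-\chi(m))/m$ is smooth, the quantities $\dot S$, $\dot H$ and $N$ extend to smooth functions of $(\Theta,H)$ for all symmetric $H$. The observation shows that $\|S\|^2$ converges, and so does $\|\Theta\|^2=(\operatorname{tr}A-\operatorname{tr}L)/\gamma$. Hence $\|D\|$ converges. Its limit is zero, since $D$ vanishes on the critical set.

*(b) Decay of $D$.* For large $t$, the derivative $\dot Q$ is a bounded linear function of the block $Q\dot H(I-Q)=2\gamma DS^\top$. Thus $\|N\|=O(\|D\|)$.

Let $J=\operatorname{sign}(L)$ and $p=\langle D,H^{-1}D\rangle$. Then $p\ge\kappa(t)\|D\|^2$ with $\kappa(t)\to\infty$. Since $\|\Theta^\top H^{-1}\Theta\|\le p+O(1)$, we also have $\|\dot J\|=O(\|\dot L\|)=O(1+p)$. For $q=\langle D,DJ\rangle$ and large $t$, equation (10) gives
$$\dot q\ge2\mu_0p-O\big((1+p)\|D\|^2\big)\ge\mu_0\kappa(t)\|D\|^2\ge\mu_0\kappa(t)|q|.$$
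Since $q\to0$, it follows that $q\le0$ and that $|q|$ decays faster than any exponential. The same holds for $\int_t^\infty\|D\|^2\le|q(t)|$. Finally, $\|\dot D\|=O(e^{2\gamma t})$ by (5), so $\|D(t)\|^3=O(e^{2\gamma t}|q(t)|)$. In particular, $\|D(t)\|=O(e^{-4\gamma t})$.

*(c) Comparing two solutions.* For positive integers $n,T$, let $\mathcal B_{n,T}$ consist of the initializations with the following properties.

- For all $t\ge0$: $\|(\Theta,H)\|\le n$, $\|H^{-1}\|\le ne^{2\gamma t}$ and $\|D\|\le ne^{-4\gamma t}$.
- For all $t\ge T$: $|L|\succeq\mu_0I$, $Q\ne0$, and every eigenvalue of $H$ is at most $\epsilon_n$ or at least $3\lambda_d/4$.

Here $\epsilon_n\in(0,\lambda_d/8)$ is chosen below. By (a) and (b), these countably many sets cover all degenerating solutions.

Take two solutions from $\mathcal B_{n,T}$. Mark the second with primes and write $\delta$ for differences. For $t\ge T$, set
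$$f=\|Q\,\delta D\|^2,\qquad r=\|\delta S\|^2+\|\delta H\|^2.$$
All constants below are independent of $T$ and $\epsilon_n$. Since $(I-Q)\delta D=(Q-Q')D'$, we have $\|\delta D\|^2\le f+c_nr$. Hence $\|(\delta\Theta,\delta H)\|^2=O_n(f+r)$.

The product $\|H^{-1}\|\|H'^{-1}\|\|D'\|$ is at most $n^3$. Subtracting the two copies of (10) therefore gives
$$\delta\dot D=H^{-1}\delta D\,L+O_n\big(\sqrt{f+r}\big).$$
Moreover, $\|\dot J\|=O_n(1)$ and $|\dot r|=O_n(f+r)$. The function
$$\Gamma=\langle\delta D,\delta D\,J\rangle-(1+c_n)r$$
thus satisfies $\Gamma\le f-r$ and
$$\dot\Gamma\ge\frac{2\mu_0}{\epsilon_n}f-c'_n(f+r).$$
Choose $\epsilon_n\le\mu_0/c'_n$. Then $\dot\Gamma\ge c'_n(f-r)\ge c'_n\Gamma$. Since $\Gamma$ is bounded, $\Gamma(T)\le0$.

Fix the first state at time $T$. Choose unit vectors $v,u$ with $Qv=v$ and $Ju=u$. The vector $u$ exists because $L$ is positive on $\ker\Theta\ne\{0\}$. As a function of the second state, $\Gamma(T)$ has zero value and zero gradient at the first state. Its quadratic part equals one in the direction $\delta\Theta=vu^\top$, $\delta H=0$.

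The time-$T$ image of $\mathcal B_{n,T}$ therefore misses a truncated open cone at each of its points. By the Lebesgue density theorem, it is null. The time-$T$ flow is a diffeomorphism onto its image, so $\mathcal B_{n,T}$ is null. ∎

#### A.2.4 Putting All Together

Lemmas A.3–A.6 prove the positive statements of Theorems 5.1 and 5.2.

For the converses, put $Y=FA^{1/2}$, so that $M\dot Y=YA-MY-\dot MY$. Up to rotation, an optimal state has $Y=[I,0]$ and $M=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The perturbations $(p,q,r)$ of $(Y_{1k},Y_{k1},M_{1k})$ satisfy the closed linear system
$$\lambda_1\dot p=(\lambda_k-\lambda_1)p-r-\dot r,\qquad\lambda_k\dot q=(\lambda_1-\lambda_k)q-r-\dot r,\qquad\dot r=g(p+q),$$
where $g=\gamma$ in (D) and $g=\gamma(\lambda_1+\lambda_k)$ in (I). Its characteristic polynomial is proportional to
$$s\Big[\lambda_1\lambda_ks^2+\big(g(\lambda_1+\lambda_k)-(\lambda_1-\lambda_k)^2\big)(s+1)\Big].$$
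There is a positive root when $g(\lambda_1+\lambda_k)<(\lambda_1-\lambda_k)^2$. For (D), this is the instability found by Pehlevan et al. (2018). The inequality holds for small $\lambda_k$ if $\gamma<\lambda_1$ in (D), or if $\gamma<1$ in (I). Fact (F2) completes both proofs. ∎

### A.3 Proof of Theorem 5.3

Multiplying $A$, $M$ and $\gamma$ by a constant, and $W$ by its square root, preserves (D). We may thus take $A$ diagonal with $\lambda_1=1$.

**The orbit.** Identify $\mathbb R^2$ with $\mathbb C$ and write $M\xi=m\xi+\zeta\bar\xi$, with $m$ real. Let the first column of $W$ be $\sqrt2\,w$, let the other columns vanish, and put $u=M^{-1}w$. Then $C=2uu^\top$, and (D) becomes
$$\dot m=\gamma(|u|^2-1),\qquad\dot\zeta=\gamma u^2,\qquad\dot w=u-w,\qquad w=mu+\zeta\bar u.$$
Choose $\omega\in(0,1)$ with $\gamma=2\omega^2/(1+\omega^2)$, and put $m_0=1/(1+\omega^2)$. Substitution shows that
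$$u=e^{i\omega t},\qquad m=m_0,\qquad\zeta=-i\omega m_0e^{2i\omega t},\qquad w=m_0(1-i\omega)e^{i\omega t}$$
is a solution. The eigenvalues of $M$ are $m_0(1\pm\omega)>0$, and those of $C$ are $2$ and $0$.

In the frame rotating at speed $\omega$, this orbit is a circle of equilibria. The columns $j\ge2$ enter $C$ quadratically, so each decouples in the linearization.

**The remaining columns.** Column $j\ge2$ is governed by the real-linear map $\lambda_jM^{-1}-1-i\omega$. Its trace and determinant are
$$\frac{2\lambda_j}{1-\gamma}-2\qquad\text{and}\qquad\frac{(1-\lambda_j)(1-\gamma-\lambda_j)}{\det M}.$$
Since $\lambda_j<1-\gamma$, both eigenvalues have negative real part.

**The first column and $M$.** Let $p$ be the perturbation of $u$. For a real growth rate $s$, the linearized equations are
$$s\,\delta m=\gamma(p+\bar p),\qquad(s+2i\omega)\delta\zeta=2\gamma p,\qquad(s+1+i\omega)\delta w=p,$$
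$$\delta w=\delta m+\delta\zeta+m_0(p-i\omega\bar p).$$
Eliminating $\delta m,\delta\zeta,\delta w$ and dividing by $m_0$ gives $(f+g)p+f\bar p=0$, where
$$f=-\frac{i\omega(s+2i\omega)}s,\qquad g=\frac{s\,(s+i\omega(s+4))}{(s+2i\omega)(s+1+i\omega)}.$$
This real-linear map of $p$ has determinant $|g|^2+2\operatorname{Re}(g\bar f)$. By the Schur complement formula, multiplying by $s|s+2i\omega|^2|s+1+i\omega|^2$ gives the characteristic polynomial up to a constant. The product is
$$s\Big[s^4+\omega^2s^2(s+4)^2-2\omega^2s^4+16\omega^4(s^2+4s+2)\Big].$$
The quartic factor has coefficients
$$(c_4,c_3,c_2,c_1,c_0)=\big(1-\omega^2,\ 8\omega^2,\ 16\omega^2(1+\omega^2),\ 64\omega^4,\ 32\omega^4\big).$$
All are positive, and
$$c_3c_2c_1-c_4c_1^2-c_3^2c_0=2048\,\omega^8(1+6\omega^2)>0.$$
By the Routh–Hurwitz criterion, its four roots have negative real part. Fact (F3), applied in the rotating frame, proves the theorem. ∎

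## B Analysis of the Online Algorithms

In this appendix, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide fixed powers of $\Lambda$. Every comparison between different powers of $\eta$ holds once the constant $c$ in Theorem 6.1 is large enough. Write $z=(W,M)$, and let $h(z)$ be the vector field of the mean dynamics.

The assumptions imply $\rho\le\lambda_d\le\lambda_1\le1$ and $\mathcal V\ge\rho$. Let $g_1\ge\dots\ge g_k$ be the eigenvalues of $G$. Proposition 4.2 and von Neumann's trace inequality give
$$\Phi-\Phi_*\ge\sum_{i\le k}\Big(\frac{g_i}{\lambda_i}-1-\log\frac{g_i}{\lambda_i}\Big)\ge0,\qquad\Phi_*:=k-\sum_{i\le k}\log\lambda_i.\tag{11}$$

### B.1 Step 1: Remaining in a Well-Conditioned Region

Let $\theta=\min\{1,(\gamma-\gamma_0)/8\}$ and
$$\mathcal K=\Big\{\tfrac\rho4I\preceq M\preceq(1+2\theta)I,\quad\varphi(\tfrac\rho8)I\preceq E\preceq\varphi(1+3\theta)I\Big\}\subset\mathcal R.$$
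The initial state is interior to $\mathcal K$. We check that $h$ points inward on the boundary, with margin $\gtrsim1$. For the bounds on $E$, this follows from (2). If $v$ is a unit eigenvector of $M$ at its upper bound, then $\|W^\top v\|^2\le1+3\theta$, so
$$v^\top Cv\le\frac{1+3\theta}{(1+2\theta)^2}\le1-\frac\theta5.$$
At the lower bound, $\|W^\top v\|^2\ge\rho/8$, so $v^\top Cv\ge2$.

Let $\mathcal K^+$ be a neighborhood of $\mathcal K$ whose radius is a fixed, sufficiently negative power of $\Lambda$. Within twice that radius, $M^{-1}$, $G^{-1}$, and $h$ and $\Phi$ with their first two derivatives, are all $O(1)$. There the proof of Proposition 4.2 gives
$$\langle\nabla\Phi,h\rangle\lesssim-\|h\|^2,\qquad\|h\|\lesssim\|\nabla\Phi\|,$$
where the first relation means $-\langle\nabla\Phi,h\rangle\gtrsim\|h\|^2$.

Freeze the process at its first exit time $\sigma$ from $\mathcal K^+$. For $t<\sigma$,
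$$z_{t+1}=z_t+\eta_th(z_t)+\epsilon_t,\qquad\Phi(z_{t+1})=\Phi(z_t)+\eta_t\langle\nabla\Phi,h\rangle(z_t)+\epsilon'_t.\tag{12}$$
Each error is a martingale difference of size $O(\eta_t)$ plus a remainder $O(\eta_t^2)$. Since $\sum_t\eta_t^2\lesssim\eta^{1/4}$, taking expectations gives
$$\mathbb E\sum_{t<\sigma}\eta_t\|h(z_t)\|^2\lesssim1.\tag{13}$$
By Doob's inequality, with probability $1-O(\eta^{1/8})$ all partial sums of both errors have norm at most $\bar\epsilon:=\eta^{1/16}$. Call this event $\mathcal G$.

On $\mathcal G$, interpolate $z_t-\sum_{s<t}\epsilon_s$ linearly, giving step $t$ the duration $\eta_t$. The velocity of this path differs from $h$ by $O(\bar\epsilon)$. By the inward margin, it cannot reach the boundary of $\mathcal K$. The iterates are within $\bar\epsilon$ of the path, so $\sigma=\infty$ on $\mathcal G$. By (12), we also have on $\mathcal G$
$$\Phi(z_t)\le\Phi(z_s)+2\bar\epsilon\qquad(s\le t).\tag{14}$$

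### B.2 Step 2: Reaching a Neighborhood of the Optimum

**Lemma B.1.** *Let $z\in\mathcal K^+$ and $\varepsilon=\|h(z)\|$. Either $\Phi-\Phi_*\lesssim\varepsilon$, or there are a unit vector $u\in\ker W$ and a number $\mu$ such that*
$$\|Au-\mu u\|\lesssim\varepsilon,\qquad\mu\ge\lambda_k-O(\varepsilon),\qquad\lambda_{\min}(M)\le\lambda_{k+1}+O(\varepsilon).$$

*Proof.* By (2), the matrices $M$, $G$ and $X$ agree up to $O(\varepsilon)$. Thus $WA-GW=O(\varepsilon)$. Multiplying by $W^\top G^{-1}$ gives $\Pi A-W^\top W=O(\varepsilon)$, where $\Pi$ projects onto the row space of $W$. Consequently
$$\tilde A:=W^\top W+(I-\Pi)A(I-\Pi)=A+O(\varepsilon),\qquad\Phi=k-\log\det G+O(\varepsilon).$$
If the eigenvalues of $G$ are the top $k$ eigenvalues of $\tilde A$, Weyl's inequality gives the first alternative. Otherwise, take the top eigenpair $(\mu,u)$ of $\tilde A$ on $\ker W$. Then $\mu\ge\lambda_k(\tilde A)$ and $g_k\le\lambda_{k+1}(\tilde A)$, which gives the second. ∎

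Put $T=(4/\Delta)\log(1/\eta)$, $N=\lceil T/\eta\rceil$ and $\zeta=\eta^{2/3}$.

**Lemma B.2.** *Run $N$ steps of size $\eta$ from any $z_0\in\mathcal K^+$ with $\Phi(z_0)>\Phi_*+\bar\epsilon$. Then*
$$\mathbb E\Big[\sum_{t<N\wedge\sigma}\eta\|h(z_t)\|^2+\mathbf 1\{\sigma\le N\}\Big]\ge\zeta.$$

*Proof.* Suppose not. By (12) and Cauchy–Schwarz, $\mathbb E\|z_t-z_0\|^2\lesssim T\zeta$ for $t\le N$. Averaging the inequality
$$\|h(z_0)\|^2\lesssim\mathbb E\big[\|h(z_t)\|^2\mathbf 1\{t<\sigma\}+\mathbf 1\{\sigma\le t\}+\|z_t-z_0\|^2\big]$$
over $t<N$ gives $\varepsilon^2:=\|h(z_0)\|^2\lesssim T\zeta$. The second alternative of Lemma B.1 must therefore hold at $z_0$.

Let $(m,v)$ be the bottom eigenpair of $M_0$, and put $\alpha=\mu/m-1$. Then $\Delta/2\le\alpha\lesssim1$. Define $\xi_t=v^\top W_tu$ and $b_0=v^\top F_0Au=O(\varepsilon)$. Since $W_0u=0$,
$$v^\top F_tAu=\frac\mu m\xi_t+b_0+\mu v^\top(M_t^{-1}-M_0^{-1})(W_t-W_0)u+v^\top(F_t-F_0)(A-\mu I)u.$$
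The update of $W$ therefore gives
$$\xi_{t+1}=(1+\alpha\eta)\xi_t+\eta(b_0+\nu_t+\nu'_t+r_t),\qquad\xi_0=0,$$
with the following three error terms.

- The $\nu_t=(v^\top F_0x_t)(u^\top x_t)-b_0$ are i.i.d., centered and $O(1)$.
- The $\nu'_t$ are martingale differences with $\mathbb E\nu_t'^2\lesssim T\zeta$.
- The remainders satisfy $\mathbb E|r_t|\lesssim T\zeta$. They also absorb the freezing at $\sigma$, which occurs with probability less than $\zeta$.

The vector $F_0^\top v$ is orthogonal to $u$ and has norm $\gtrsim1$. Assumption (4) thus gives $\mathbb E\nu_t^2\gtrsim1$.

Let $w_t=\eta(1+\alpha\eta)^{-t-1}$. Then $\sum_{t<N}w_t\lesssim1$, $\eta\lesssim\sum_{t<N}w_t^2\lesssim\eta$, and
$$(1+\alpha\eta)^{-N}\xi_N=\sum_{t<N}w_t(b_0+\nu_t+\nu'_t+r_t).$$
The sum $Z=\sum_{t<N}w_t\nu_t$ has $\mathbb EZ^2\gtrsim\eta$ and $\mathbb EZ^4\lesssim\eta^2$. Since $Z$ is centered, every constant $s$ satisfies
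$$2\,\mathbb E|s+Z|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\gtrsim\sqrt\eta.$$
The terms $\nu'_t$ and $r_t$ contribute $O(\sqrt{\eta T\zeta}+T\zeta)$ in expected absolute value, which is of smaller order. As $(1+\alpha\eta)^N\ge e^{\alpha T/2}\ge1/\eta$, we obtain $\mathbb E|\xi_N|\gtrsim\eta^{-1/2}$. This contradicts $\xi_N=O(1)$. ∎

Divide the first $T_0$ steps into blocks of length $N$, and apply Lemma B.2 conditionally in each block. By (13), the expected number of blocks that start before $\sigma$ with $\Phi>\Phi_*+\bar\epsilon$ is $O(1/\zeta)$. The probability that all blocks do so is $O(N/(\zeta T_0))=O(T\eta^{1/12})$.

For $t\ge T_0$, let $\mathcal E_t$ be the event that $\sigma>t$ and $\Phi(z_s)\le\Phi_*+3\bar\epsilon$ for all $T_0\le s\le t$. By Step 1 and (14), the event $\mathcal E=\bigcap_t\mathcal E_t$ has probability at least $1-\delta$.

### B.3 Step 3: Contraction of the Residual Block

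Smoothness and (11) give $\|h\|^2\lesssim\|\nabla\Phi\|^2\lesssim\Phi-\Phi_*$ on $\mathcal K^+$. On $\mathcal E_t$, equations (2) and (11) therefore imply that $\|M-G\|$ and all $|g_i-\lambda_i|$ are $O(\sqrt{\bar\epsilon})$. Hence
$$M_t,\ G_t\succeq(\lambda_k-\Delta/2)I,\qquad F_tF_t^\top\preceq(4/\lambda_k)I.\tag{15}$$

Let $R_t=W_t(I-\Pi_*)$. The increment $(R_{t+1}-R_t)/\eta_t$ has conditional mean $M_t^{-1}R_tA-R_t$. By (15), the inner product of this mean with $R_t$ is at most
$$\Big(\frac{\lambda_{k+1}}{\lambda_k-\Delta/2}-1\Big)\|R_t\|^2\le-\frac\Delta{2\lambda_k}\|R_t\|^2.$$
Since $y_t=F_t\Pi_*x_t+M_t^{-1}R_tx_t$, the conditional second moment of the increment is at most $8\mathcal V/\lambda_k+O(\|R_t\|^2)$.

Put $e_t=\mathbb E[\mathbf 1_{\mathcal E_t}\|R_t\|^2]$ and $s_t=t-T_0+a/\eta$, so that $\eta_t=a/s_t$. Absorbing the term $O(\eta_t^2e_t)$ into half of the contraction gives
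$$e_{t+1}\le\Big(1-\frac2{s_t}\Big)e_t+\frac{8a^2\mathcal V}{\lambda_ks_t^2}.$$
Multiplying by $s_t(s_t-1)$ and summing, we obtain
$$(s_t-1)(s_t-2)e_t\le\frac{a^2}{\eta^2}e_{T_0}+\frac{8a^2\mathcal Vt}{\lambda_k}.$$
For $t\ge\eta^{-3}$, the first term on the right is at most $a^2\mathcal Vt/\lambda_k$, and $(s_t-1)(s_t-2)\ge0.9t^2$. Thus $e_t\le10a^2\mathcal V/(\lambda_kt)$. On $\mathcal E_t$,
$$\|\Pi_t-\Pi_*\|^2=2\|G_t^{-1/2}R_t\|^2\le4\|R_t\|^2/\lambda_k.$$
Substituting $a=4\lambda_k/\Delta$ gives the stated rate.

Finally, the error series in (12) converge almost surely, so $\Phi(z_t)$ converges almost surely on $\mathcal E$. By (13) and $\sum_t\eta_t=\infty$, we have $h(z_t)\to0$ along a subsequence. Far along this subsequence, (15) excludes the second alternative of Lemma B.1. Hence $\Phi(z_t)\to\Phi_*$, and so $h(z_t)\to0$. Every limit point is an equilibrium with $M\succ\lambda_{k+1}I$ and is therefore optimal. Removing a null set from $\mathcal E$ completes the proof of Theorem 6.1. ∎
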